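\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{dsfont}
\usepackage{enumitem}
\usepackage{hyperref}

\def\Tr{\operatorname{Tr}}
\def\>{\rangle}
\def\<{\langle}
\def\id{\mathsf{id}}
\def\mE{\mathcal{E}}
\def\mN{\mathcal{N}}
\def\mT{\mathcal{T}}
\def\sH{\mathcal{H}}
\def\sW{\mathsf{W}}
\def\one{\mathds{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\pg}{P_{\operatorname{guess}}}
\newcommand{\Hmin}{H_{\operatorname{min}}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Two auxiliary states suffice for the min-entropy\\
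characterization of degradability in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-dimensional quantum channel is degradable into a second one, of output dimension $d$, exactly when it is less noisy, as measured by min-entropy, in the presence of a side channel that prepares $d^2$ linearly independent states of a $d$-level system. We show that the number of side states need not grow with $d$. For each $d\ge2$ we construct three states in dimension $d+1$, and two states in dimension at most $2(d+1)^3$, for which the equivalence holds exactly, with a single use of the side channel and for all such pairs of channels. One state never suffices, and in dimension $d$ all $d^2$ states are necessary. Both constructions use $O(d^2)$ messages, which is the optimal order when the number of side states is bounded.
\end{abstract}

\section{Introduction}

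Suppose that a message is always easier to guess from the output of one channel than from the output of another. Must the second channel be a noisy version of the first? For classical channels the answer is yes, by Blackwell's theorem~\cite{blackwell}. Buscemi~\cite{buscemi16} expressed this by saying that the `less noisy' ordering of K\"orner and Marton~\cite{km} turns into degradability once Shannon entropy is replaced by min-entropy, and he established the same equivalence for quantum channels. In the quantum case the guessing game needs a \emph{side channel}, through which the sender hands an auxiliary state to the receiver. Without it, one only obtains a statistical morphism, which need not be a physical map.

It is then natural to ask how poor the side channel can be. Write $d$ for the output dimension of the channel to be simulated. The first quantum results, due to Shmaya~\cite{shmaya} and Chefles~\cite{chefles}, relied on entanglement. Buscemi~\cite{buscemi12,buscemi16} showed that it is enough to choose classically among $d^2$ states that span the operators on $\CC^d$. To the best of our knowledge, all other versions of the criterion contain this spanning assumption in some form: as a complete auxiliary state in Ref.~\cite[Theorem~4]{bds}, as a surjective side channel in Ref.~\cite[Theorem~2]{jencova16}, and as a bijective one in Ref.~\cite[Theorem~1]{buscemi18} (see also Ref.~\cite{jencova20}). Its role is to allow full tomography of the receiver's measurement.

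The purpose of this paper is to remove the assumption. We find that, for $d\ge2$, the least number of side states depends on their dimension $k$ as follows.
\begin{center}
\begin{tabular}{l|l}
dimension of the side states & least number of side states\\ \hline
$k<d$ & no number suffices\\
$k=d$ & exactly $d^2$\\
$k\ge d+1$ & $2$ or $3$\\
$k\ge 2(d+1)^3$ & exactly $2$
\end{tabular}
\end{center}
Thus spanning is necessary in the dimension in which it was introduced, but one more level brings the number of states from $d^2$ down to three. In a larger space, one classical input bit is enough. The side channel is used once, and it depends on the channels being compared only through $d$.

Our method replaces tomography with rigidity. We choose a measurement that is optimal for a game played on the side channel alone. Any measurement with the same statistics is optimal too, and this confines its elements to known subspaces. The normalization of the measurement then becomes a system of linear equations. These equations determine the matrix entries that the side states cannot probe, and they also force the degrading map to preserve the trace.

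Section~\ref{sec:notation} fixes the notation and states the main theorem. Section~\ref{sec:rigidity} contains the rigidity argument. Sections~\ref{sec:three} and~\ref{sec:two} construct the side channels with three and two states, Section~\ref{sec:converse} proves the lower bounds, and Section~\ref{sec:conclusions} lists what remains open. An approximate version of the three-state result is given in Appendix~\ref{sec:approx}.

\section{Notation and definitions}\label{sec:notation}

Alphabets are finite, Hilbert spaces have finite dimension, and $d\ge2$ throughout.
\begin{itemize}
\item $\op{L}(\sH)$ is the space of operators on $\sH$, and $d_Q=\dim\sH_Q$. The transpose of $X$ in the standard basis is $X^T$. We write $X>0$ if $X$ is positive definite.
\item $\Phi=d^{-1}\sum_{i,j}|ii\>\<jj|$ is the \textbf{maximally entangled state} on $\CC^d\otimes\CC^d$.
\item A \textbf{channel} is a completely positive trace-preserving (CPTP) map, and a star denotes the trace dual. The channels being compared are always $\mN:\op{L}(\sH_Q)\to\op{L}(\sH_R)$ and $\mN':\op{L}(\sH_Q)\to\op{L}(\sH_S)$.
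\item $\mN$ is \textbf{degradable} into $\mN'$ if $\mN'=\mT\circ\mN$ for some channel $\mT$.
\item For a state $\sigma_{UB}=\sum_u|u\>\<u|\otimes\sigma^u_B$, the \textbf{guessing probability} and the \textbf{conditional min-entropy} are given by~\cite{ykl,krs}
\begin{equation}\label{eq:duality}
\pg(U|B)_\sigma=2^{-\Hmin(U|B)_\sigma}=\max_{P}\sum_u\Tr[\sigma^uP^u]=\min\{\Tr Y:\ Y\ge\sigma^u\ \forall u\},
\end{equation}
where $P$ ranges over POVMs.
\item A \textbf{side channel} is a family of states $\mE=\{\omega^y_A:y\in\set{Y}\}$, that is, a classical-to-quantum (cq) channel. It has $|\set{Y}|$ \textbf{letters} and \textbf{dimension} $d_A$.
\item An \textbf{encoding} with $m$ messages is a family of operators $\rho_Q^{u,y}\ge0$, where $u$ takes $m$ values, $y\in\set{Y}$, and $\sum_{u,y}\Tr\rho^{u,y}=1$. It specifies the joint distribution of the message $u$ and the letter $y$, together with the state fed into the main channel. The resulting output states are
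\begin{equation}\label{eq:outputs}
\sigma_{UAR}=\sum_{u,y}|u\>\<u|\otimes\omega^y\otimes\mN(\rho^{u,y}),\qquad
\tau_{UAS}=\sum_{u,y}|u\>\<u|\otimes\omega^y\otimes\mN'(\rho^{u,y}).
\end{equation}
\end{itemize}
We assume that $\mN(\one)>0$. This costs nothing: restricting $\sH_R$ to the support of $\mN(\one)$ affects neither guessing probabilities nor degradability.

\subsection{`Universal' side channels}

\begin{definition}[Less noisy with a side channel]
We write $\mN\succeq_{\mE,m}\mN'$ if the states~\eqref{eq:outputs} satisfy
\[
\Hmin(U|AR)_\sigma\le\Hmin(U|AS)_\tau
\]
for every encoding with at most $m$ messages. We write $\mN\succeq_\mE\mN'$ if this holds for all $m$.
\end{definition}

Degradability implies $\mN\succeq_\mE\mN'$ for every $\mE$, since the receiver may apply the degrading map before guessing. We are interested in the converse.

\begin{definition}[Universal side channels]
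A side channel $\mE$ is \emph{$d$-universal} if, for all channels $\mN,\mN'$ with $d_S\le d$ and arbitrary $d_Q,d_R$, the relation $\mN\succeq_\mE\mN'$ implies that $\mN$ is degradable into $\mN'$. It is $d$-universal \emph{with $m$ messages} if $\mN\succeq_{\mE,m}\mN'$ already implies this.
\end{definition}

In these terms, the known result is that a side channel of dimension $d$ whose states span $\op{L}(\CC^d)$ is $d$-universal with $d^2$ messages; see Ref.~\cite[Section~5]{buscemi16} and Ref.~\cite[Theorem~2 and Corollary~1]{jencova16}. We prove the following.

\begin{theorem}\label{thm:main}
For every $d\ge2$:
\begin{enumerate}[label=\alph*)]
\item there is a side channel with three letters and dimension $d+1$ that is $d$-universal with $(d+1)^2$ messages;
\item there is a side channel with two letters and dimension at most $2(d+1)^3$ that is $d$-universal with $4(d+1)^2+2$ messages;
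\item if a side channel of dimension at most $d$ is $d$-universal, then its dimension is $d$ and its states span $\op{L}(\CC^d)$;
\item no side channel with one letter is $d$-universal, and a side channel with $s$ letters, of any dimension, can be $d$-universal with $m$ messages only if $s(m-1)\ge d^2-1$.
\end{enumerate}
\end{theorem}

\section{Simulation of measurements and a rigidity lemma}\label{sec:rigidity}

It is convenient to let measurements sum to an operator other than the identity. Given $G>0$ on $\CC^k$, a \emph{$G$-measurement} on a system $B$ is a finite family of operators $H^u\ge0$ on $\CC^k\otimes\sH_B$ with $\sum_uH^u=G\otimes\one_B$. Barred operators will always refer to $S$, and unbarred ones to $R$. For a state $\rho$ of $Q$, we put
\[
H[\rho]=\Tr_R\big[H\,(\one\otimes\mN(\rho))\big],\qquad
\bar H[\rho]=\Tr_S\big[\bar H\,(\one\otimes\mN'(\rho))\big].
\]
For $G$-measurements, these $k\times k$ matrices are positive semidefinite and
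\begin{equation}\label{eq:sum}
\sum_uH^u[\rho]=\sum_u\bar H^u[\rho]=G.
\end{equation}

\begin{definition}[Simulation]\label{def:sim}
Let $\sW$ be a real linear space of Hermitian operators on $\CC^k$, and let $G>0$. We say that $\mN$ \emph{simulates $\mN'$ on $(\sW,G)$ with $m$ outcomes} if, for every $m$-outcome $G$-measurement $\{\bar H^u\}$ on $S$, there is an $m$-outcome $G$-measurement $\{H^u\}$ on $R$ such that
\begin{equation}\label{eq:sim}
\Tr\big[W\,H^u[\rho]\big]=\Tr\big[W\,\bar H^u[\rho]\big]\qquad\text{for all $W\in\sW$, all $u$, and all states $\rho$.}
\end{equation}
\end{definition}

The first lemma is the usual passage from guessing probabilities to measurements. Apart from the presence of $G$, its proof is the minimax argument of Refs.~\cite{buscemi16,jencova16}.

\begin{lemma}\label{lem:minimax}
Let $G>0$, and let $\sW$ have dimension $s$ and contain a positive definite operator. There is a side channel $\mE$, with $s$ letters and dimension $k$, depending only on $(\sW,G)$, such that $\mN\succeq_{\mE,m}\mN'$ implies that $\mN$ simulates $\mN'$ on $(\sW,G)$ with $m$ outcomes.
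\end{lemma}

\begin{proof}
The positive definite elements form a nonempty open subset of $\sW$, so they include a basis $W_1,\dots,W_s$. Rescale it so that each $\omega^y=G^{1/2}W_yG^{1/2}$ is a state.

Given $\{\bar H^u\}$, the operators $\bar P^u=(G^{-1/2}\otimes\one)\bar H^u(G^{-1/2}\otimes\one)$ form a POVM. For an $m$-outcome POVM $P$ on $AR$, let
\[
\Delta^{u,y}(P)=\mN'^*\big(\Tr_A[(\omega^y\otimes\one)\bar P^u]\big)-\mN^*\big(\Tr_A[(\omega^y\otimes\one)P^u]\big).
\]
For every encoding,
\[
\min_P\sum_{u,y}\Tr[\rho^{u,y}\Delta^{u,y}(P)]\le\pg(U|AS)_\tau-\pg(U|AR)_\sigma\le0.
\]
Encodings and POVMs form compact convex sets, and the sum is affine in each. By the minimax theorem, a single $P$ makes the sum nonpositive for all encodings. Hence $\Delta^{u,y}(P)\le0$ for all $u,y$. Since $\sum_u\Delta^{u,y}(P)=0$, all these operators vanish. This is Eq.~\eqref{eq:sim} for $H^u=(G^{1/2}\otimes\one)P^u(G^{1/2}\otimes\one)$.
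\end{proof}

Equation~\eqref{eq:sim} gives only $s$ real numbers for each matrix $H^u[\rho]$. The next lemma extracts more. It is a form of complementary slackness in state discrimination~\cite{ykl}, used in the spirit of self-testing with trusted inputs~\cite{supic}.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $K_u\ge0$ be operators on $\CC^k$ that all lie in one coset $Y+\sW$. Let $\{H^u\}$ and $\{\bar H^u\}$ be $G$-measurements satisfying Eq.~\eqref{eq:sim}. If each $\bar H^u$ is supported on $(\ker K_u)\otimes\sH_S$, then each $H^u$ is supported on $(\ker K_u)\otimes\sH_R$.
\end{lemma}

\begin{proof}
Write $K_u=Y+W_u$ and take $\rho=\one/d_Q$. By Eqs.~\eqref{eq:sum} and~\eqref{eq:sim},
\[
\sum_u\Tr\big[K_uH^u[\rho]\big]=\Tr[YG]+\sum_u\Tr\big[W_u\bar H^u[\rho]\big]=\sum_u\Tr\big[K_u\bar H^u[\rho]\big]=0.
\]
Each term $\Tr[(K_u\otimes\mN(\rho))H^u]$ on the left is nonnegative, and so is zero. The claim follows because $\mN(\rho)>0$.
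\end{proof}

\section{First reduction result: three side states}\label{sec:three}

We shall use a measurement with one large element, which carries the Choi matrix of the degrading map, and many elements of rank one on the side system, which serve to read it. The following lemma supplies their supports. Let $e_0,\dots,e_d$ be the standard basis of $\CC^{d+1}$, let $\Pi=e_0e_0^\dag$, and let $L$ be the shift given by $Le_j=e_{j+1}$ for $j<d$ and $Le_d=0$. Consider the three-dimensional space
\begin{equation}\label{eq:W3}
\sW_3=\operatorname{span}_{\mathbb{R}}\big\{\one,\ \ i(L-L^\dag),\ \ L+L^\dag+8\Pi\big\}.
\end{equation}

\begin{lemma}\label{lem:geometry}
Let $m=(d+1)^2$. There are a Hermitian operator $J$ on $\CC^{d+1}$ and vectors $v_1,\dots,v_{m-1}$ such that:
\begin{enumerate}[label=\roman*)]
\item the form $x\mapsto x^\dag Jx$ is positive definite on $e_0^\perp$;
\item the operators $v_uv_u^\dag$ are a basis of $J^\perp=\{X=X^\dag:\Tr[JX]=0\}$;
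\item for each $u$, some $K_u\in\Pi+\sW_3$ is positive semidefinite with kernel $\CC v_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a family of kernels.} Define polynomials by $p_{-1}=0$, $p_0=1$, and
\[
p_{j+1}(r)=p_j(r)-r\,p_{j-1}(r).
\]
For $j\ge0$ we have $p_j(0)=1$ and $\deg p_j\le j/2$. For complex $z$ with $|z|<1/2$, the tridiagonal matrix $B(z)=\one-zL-\bar zL^\dag$ is positive definite. Its leading $j\times j$ minor is $p_j(|z|^2)$, which is therefore positive for $j\le d+1$. With $r=|z|^2$, put
\[
v(z)=\sum_{j=0}^dz^jp_{d-j}(r)\,e_j,\qquad \lambda=\frac{p_{d+1}(r)}{p_d(r)}\le1,\qquad K(z)=B(z)-\lambda\Pi.
\]
The recursion gives $B(z)v(z)=p_{d+1}(r)e_0$, so $K(z)v(z)=0$. The form $K(z)$ is positive definite on the hyperplane $e_0^\perp$, which does not contain $v(z)$. Hence $K(z)\ge0$, with kernel $\CC v(z)$. If $z=a+ib$, then
\[
K(z)=\one-b\,i(L-L^\dag)-a(L+L^\dag+8\Pi)+(8a-\lambda)\Pi .
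\]
On the convex open set $\Omega=\{z:|z|<1/2,\ \operatorname{Re}z>1/8\}$ we have $8a-\lambda>0$. Dividing by this number shows that every $v(z)$ with $z\in\Omega$ has property~(iii).

\emph{Step 2: an irreducible curve.} For any complex matrix $F=(F_{ij})_{i,j=0}^d$, define a polynomial in two independent variables by
\[
f_F(z,w)=\sum_{i,j}F_{ij}\,w^iz^j\,p_{d-i}(zw)\,p_{d-j}(zw).
\]
It has total degree at most $2d$, and $f_F(z,\bar z)=v(z)^\dag Fv(z)$. The polynomial multiplying $F_{ij}$ equals $w^iz^j$ plus terms of higher degree. Hence $F\mapsto f_F$ is injective.

Call $F$ \emph{good} if $f_F$ is irreducible and of degree exactly $2d$. Good matrices exist. Indeed, let $F_{00}=F_{dd}=F_{d-1,d}=1$ and let the other entries be zero. With $r=zw$,
\[
f_F=z\,r^{d-1}+\big(p_d(r)^2+r^d\big).
\]
The coefficient of $r^d$ is at least one, so the degree is $2d$. As an element of $\CC[r][z]$, this polynomial is linear in $z$ with coprime coefficients, so it is irreducible. It remains so in the localization $\CC[z,z^{-1},r]=\CC[z,z^{-1},w]$. In any factorization in $\CC[z,w]$, one factor is therefore a multiple of a power of $z$. That factor is constant, because $f_F(0,0)=1$.

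Reducible homogeneous polynomials of a fixed degree form an algebraic set~\cite[Chapter~1]{shafarevich}. Homogenizing $f_F$ to degree $2d$, we see that the matrices that are not good lie in a proper complex algebraic set. Such a set contains no nonempty open set of Hermitian matrices. So good matrices are dense among Hermitian ones.

\emph{Step 3: the choice of $J$.} The function $\|v(z)\|^2/|e_0^\dag v(z)|^2$ is real analytic on the disc $|z|<1/2$. It equals one at $z=0$ and exceeds one elsewhere, so it is not constant on $\Omega$. Take $\mu$ strictly between two of its values on $\Omega$. Then $J=\one-\mu\Pi$ satisfies~(i), and $v(z)^\dag Jv(z)$ takes both signs on $\Omega$. These are open conditions, so after a small Hermitian perturbation we may also suppose that $J$ is good.

The set $Z=\{z\in\Omega:v(z)^\dag Jv(z)=0\}$ disconnects $\Omega$, and is therefore infinite. Suppose that a Hermitian $F$ is orthogonal to $v(z)v(z)^\dag$ for all $z\in Z$. Then $f_F$ and the irreducible polynomial $f_J$ have infinitely many common zeros, so $f_J$ divides $f_F$ by B\'ezout's theorem. Since $\deg f_F\le2d=\deg f_J$, injectivity shows that $F$ is a multiple of $J$. Thus the operators $v(z)v(z)^\dag$, $z\in Z$, span $J^\perp$. This space has dimension $m-1$, and we select a basis among them.
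\end{proof}

\begin{proposition}\label{prop:three}
There is $G>0$ on $\CC^{d+1}$ such that, for all channels $\mN,\mN'$ with $d_S\le d$, the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item $\mN$ simulates $\mN'$ on $(\sW_3,G)$ with $(d+1)^2$ outcomes;
\item $\mN$ is degradable into $\mN'$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\mN'=\mT\circ\mN$, then $H^u=(\id\otimes\mT^*)(\bar H^u)$ proves~(i), whatever $G$ is. For the converse we may take $\sH_S=\CC^d$, since an isometric embedding of the output can be undone by a channel.

Take $J$, $v_u$ and $K_u$ from Lemma~\ref{lem:geometry}, and put $K_0=\Pi$. Choose a linear map $V:\CC^d\to\CC^{d+1}$ with range $e_0^\perp=\ker K_0$ and $V^\dag JV=\one$. For Hermitian $X$ on $\CC^d$, the left-hand side below belongs to $J^\perp$. Hence there are Hermitian operators $C_u$ on $\CC^d$ such that
\begin{equation}\label{eq:expand}
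VX^TV^\dag-\frac{\Tr X}{d}\,VV^\dag=\sum_{u=1}^{m-1}\Tr[XC_u]\,v_uv_u^\dag\qquad\text{for all }X.
\end{equation}
Fix $c>\max_u\|C_u\|$, and define
\begin{gather*}
G=\frac1dVV^\dag+c\sum_{u\ge1}v_uv_u^\dag,\\
\bar H^0=d\,(V\otimes\one)\Phi(V^\dag\otimes\one),\qquad
\bar H^u=v_uv_u^\dag\otimes(c\one-C_u)\quad(u\ge1).
\end{gather*}
None of these depends on $\mN$ or $\mN'$. Since $v_u^\dag Jv_u=0$, we have $v_u\notin e_0^\perp$, so $G>0$. For the same reason, $\Tr[JG]=1$. Moreover $\Tr_S[\bar H^0(\one\otimes X)]=VX^TV^\dag$, so Eq.~\eqref{eq:expand} says that $\{\bar H^u\}_{u=0}^{m-1}$ is a $G$-measurement.

Assume~(i), and let $\{H^u\}$ satisfy Eq.~\eqref{eq:sim}. By Lemma~\ref{lem:rigid},
\[
H^0=(V\otimes\one)\,C\,(V^\dag\otimes\one),\qquad H^u=v_uv_u^\dag\otimes F_u\quad(u\ge1),
\]
for some $C\ge0$ on $\CC^d\otimes\sH_R$ and $F_u\ge0$ on $\sH_R$. Multiply the identity $\sum_uH^u=G\otimes\one$ by $J\otimes\one$ and trace over the first factor. The terms with $u\ge1$ vanish, and we are left with
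\[
\Tr_{\CC^d}C=\Tr[JG]\,\one_R=\one_R .
\]
By the Choi correspondence, $\mT(X)=\big(\Tr_R[C(\one\otimes X)]\big)^T$ is therefore a channel from $R$ to $S$.

Let $\rho$ be any state. For $u\ge1$, both $H^u[\rho]$ and $\bar H^u[\rho]$ are multiples of $v_uv_u^\dag$. They have the same trace because $\one\in\sW_3$, so they are equal. Equation~\eqref{eq:sum} now gives $H^0[\rho]=\bar H^0[\rho]$, that is,
\[
V\,\mT(\mN(\rho))^T\,V^\dag=V\,\mN'(\rho)^T\,V^\dag .
\]
Since $V$ is injective, $\mT\circ\mN=\mN'$.
\end{proof}

Together with Lemma~\ref{lem:minimax}, this proves Theorem~\ref{thm:main}(a).

\section{Second reduction result: two side states}\label{sec:two}

We now show that side states can be traded for messages until only two states remain. The operators spanning $\sW$ are stored as values of one matrix polynomial, and additional outcomes evaluate this polynomial at different points.

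\begin{proposition}\label{prop:two}
Let $\sW$ be an $s$-dimensional real space of Hermitian operators on $\CC^k$ with $\one\in\sW$. Let $G>0$, $m\ge1$, and $n=\lfloor sm/2\rfloor+1$. On $\CC^{n+1}\otimes\CC^k$ there are an operator $\widehat G>0$ and a two-dimensional real space $\widehat\sW$ of Hermitian operators, containing a positive definite one, with the following property. Whenever $\mN$ simulates $\mN'$ on $(\widehat\sW,\widehat G)$ with $m+2n$ outcomes, it also simulates $\mN'$ on $(\sW,G)$ with $m$ outcomes.
\end{proposition}

\begin{proof}
Label the outcomes by the integers $t=1,\dots,m+2n$. The letter $u$ will range over $1,\dots,m$, and the letter $a$ over the $2n$ remaining, auxiliary, labels. Put
\[
x_t=(1,t,\dots,t^n)^T\in\CC^{n+1},\qquad \xi_t=(1,t,\dots,t^{n-1})^T\in\CC^n .
\]

\emph{Step 1: the space $\widehat\sW$.} Let $W_1=\one,W_2,\dots,W_s$ be a basis of $\sW$. Choose disjoint sets $I_1,\dots,I_s$, each consisting of $m$ auxiliary labels. Since $sm\le2n-1$, interpolation gives a polynomial $w_0(t)$ of degree at most $2n-2$, with Hermitian $k\times k$ coefficients, that equals $0$ on $I_1$ and $W_y$ on $I_y$ for $y\ge2$.

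Define a Hermitian block matrix $\Gamma_0$ on $\CC^n\otimes\CC^k$ by dividing the coefficient of $t^l$ in $w_0$ equally among the blocks $(i,j)$ with $0\le i,j<n$ and $i+j=l$. Choose $\gamma>0$ so large that $\Gamma=\Gamma_0+\gamma\one>0$. Then
\begin{equation}\label{eq:w}
w(t):=(\xi_t^\dag\otimes\one)\,\Gamma\,(\xi_t\otimes\one)=w_0(t)+\gamma\|\xi_t\|^2\one .
\end{equation}
Let $E_0,E_1:\CC^{n+1}\otimes\CC^k\to\CC^n\otimes\CC^k$ delete the last and the first block, respectively, and set
\[
\Theta_0=E_0^\dag\Gamma E_0,\qquad\Theta_1=E_1^\dag\Gamma E_1,\qquad\widehat\sW=\operatorname{span}_{\mathbb R}\{\Theta_0,\Theta_1\}.
\]
The kernels of $\Theta_0$ and $\Theta_1$ are nonzero proper subspaces that intersect trivially. So $\widehat\sW$ has dimension two and $\Theta_0+\Theta_1>0$. The positive semidefinite operators
\begin{equation}\label{eq:square}
K_t=t^{-1}(E_1-tE_0)^\dag\,\Gamma\,(E_1-tE_0)=t\,\Theta_0+t^{-1}\Theta_1-\big(E_0^\dag\Gamma E_1+E_1^\dag\Gamma E_0\big)
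\end{equation}
lie in one coset of $\widehat\sW$, and $\ker K_t=\ker(E_1-tE_0)=x_t\otimes\CC^k$.

\emph{Step 2: the operator $\widehat G$.} Let $q(t)=\prod_a(t-a)$. Each $q(u)$ is a product of $2n$ negative numbers, so it is positive. The Lagrange polynomials of the auxiliary labels are $\ell_a(t)=q(t)/[(t-a)q'(a)]$. Put
\[
c_{au}=\frac{\ell_a(u)}{q(u)}=\frac1{(u-a)\,q'(a)},\qquad c=\max_{a,u}|c_{au}|.
\]
A polynomial $p$ of degree at most $2n$ equals $\alpha q+\sum_ap(a)\ell_a$, where $\alpha$ is its coefficient of $t^{2n}$. We apply this to the entries $t^{i+j}$ of $x_tx_t^\dag$. With $\Pi_n$ the projector onto the last coordinate of $\CC^{n+1}$, we obtain
\begin{equation}\label{eq:divided}
\frac{x_ux_u^\dag}{q(u)}-\sum_ac_{au}\,x_ax_a^\dag=\Pi_n\qquad\text{for every }u.
\end{equation}
Define
\[
\widehat G=\Big(\Pi_n+c\sum_ax_ax_a^\dag\Big)\otimes G.
\]
The $2n$ Vandermonde vectors $x_a$ span $\CC^{n+1}$, so $\widehat G>0$.

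\emph{Step 3: the simulating measurement.} Let $\{\bar M^u\}$ be any $m$-outcome $G$-measurement on $S$. Put
\[
\bar D^u=\frac{\bar M^u}{q(u)},\qquad\bar D^a=\sum_u(c-c_{au})\bar M^u,\qquad\bar H^t=x_tx_t^\dag\otimes\bar D^t .
\]
These operators are positive semidefinite, and $\sum_t\bar H^t=\widehat G\otimes\one$ by Eq.~\eqref{eq:divided}. By hypothesis, some $\widehat G$-measurement $\{H^t\}$ on $R$ satisfies Eq.~\eqref{eq:sim} for $\widehat\sW$. By Lemma~\ref{lem:rigid}, it has the form $H^t=x_tx_t^\dag\otimes D^t$ with $D^t\ge0$. We claim that the operators $M^u=q(u)D^u$ simulate $\{\bar M^u\}$.

For each polynomial $p$ of degree at most $2n$, there is a linear functional $\varphi_p$ on $\op{L}(\CC^{n+1})$ with $\varphi_p(x_tx_t^\dag)=p(t)$ for all $t$. Equation~\eqref{eq:divided} shows that $\varphi_q(\Pi_n)=1$. Applying $\varphi_q$ to the first factor of $\sum_tH^t=\widehat G\otimes\one$ thus gives $\sum_uM^u=G\otimes\one$. So $\{M^u\}$ is a $G$-measurement.

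Fix a state $\rho$, and let $\delta_t=D^t[\rho]-\bar D^t[\rho]$ and $\mu_u=M^u[\rho]-\bar M^u[\rho]=q(u)\delta_u$. By Eq.~\eqref{eq:sum}, $\sum_tx_tx_t^\dag\otimes\delta_t=0$. Applying $\varphi_{\ell_a}$ gives
\[
\delta_a=-\sum_uc_{au}\,\mu_u .
\]
On the other hand, Eq.~\eqref{eq:sim} for $\Theta_0$ reads $\Tr[w(a)\delta_a]=0$. Therefore
\begin{equation}\label{eq:cauchy}
\sum_{u=1}^m\frac{\Tr[w(a)\,\mu_u]}{u-a}=0\qquad\text{for every auxiliary label }a.
\end{equation}
For each $y$, the $m\times m$ Cauchy matrix with entries $1/(u-a)$, $a\in I_y$, is invertible. On $I_1$, the operator $w(a)$ is a positive multiple of $\one$, so Eq.~\eqref{eq:cauchy} gives $\Tr\mu_u=0$ for all $u$. On $I_y$ with $y\ge2$ we then have $\Tr[w(a)\mu_u]=\Tr[W_y\mu_u]$ by Eq.~\eqref{eq:w}, and Eq.~\eqref{eq:cauchy} gives $\Tr[W_y\mu_u]=0$ for all $u$. This is Eq.~\eqref{eq:sim} for $\sW$.
\end{proof}

\begin{remark}
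The square in Eq.~\eqref{eq:square} is the one behind the conditions of Fuchs and Caves~\cite{fc} for a measurement to attain the fidelity of two states. The pencil $E_1-tE_0$ consists of singular blocks of Kronecker's canonical form, which is why it has a kernel for every $t$.
\end{remark}

Apply Proposition~\ref{prop:two} to the pair $(\sW_3,G)$ of Proposition~\ref{prop:three}, with $s=3$, $k=d+1$ and $m=(d+1)^2$. The number of outcomes is $m+2n\le4m+2$, and the dimension is
\[
k(n+1)\le(d+1)\big(\tfrac32m+2\big)\le2(d+1)^3 .
\]
Lemma~\ref{lem:minimax}, applied to $(\widehat\sW,\widehat G)$, now proves Theorem~\ref{thm:main}(b).

A cq-channel can be viewed as a channel that first measures its input. We thus obtain the following form of Ref.~\cite[Corollary~5]{buscemi16}, with a pair of states in place of the spanning family.

\begin{corollary}
For every $d\ge2$ there are two states $\omega^0_A,\omega^1_A$, with $d_A\le2(d+1)^3$, such that for all cq-channels $\{\sigma^x_R:x\in\set X\}$ and $\{\tau^x_S:x\in\set X\}$ with $d_S\le d$ the following are equivalent:
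\begin{enumerate}[label=\roman*)]
\item for every probability distribution $p(u,y,x)$, with $y\in\{0,1\}$ and at most $4(d+1)^2+2$ values of $u$, the states
\[
\sum_{u,y,x}p(u,y,x)\,|u\>\<u|\otimes\omega^y_A\otimes\sigma^x_R\qquad\text{and}\qquad
\sum_{u,y,x}p(u,y,x)\,|u\>\<u|\otimes\omega^y_A\otimes\tau^x_S
\]
satisfy $\Hmin(U|AR)\le\Hmin(U|AS)$;
\item there is a channel $\mT$ with $\mT(\sigma^x_R)=\tau^x_S$ for all $x$.
\end{enumerate}
\end{corollary}

\begin{remark}
The proof of Lemma~\ref{lem:minimax} works with any positive definite basis. The two side states can therefore be taken of full rank and arbitrarily close to each other.
\end{remark}

\section{Converse results: dimension, letters, and messages}\label{sec:converse}

All the lower bounds come from one family of examples. Let $\sH_Q=\sH_S=\CC^d$ and
\[
\Lambda_\lambda(X)=\lambda X+(1-\lambda)\Tr[X]\,\one/d .
\]
This map is self-dual, and it is a channel for $-1/(d^2-1)\le\lambda\le1$. For $0<\epsilon\le1$, put $t=(1+\epsilon)/(d^2-1)$ and consider the channels
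\begin{equation}\label{eq:example}
\mN(X)=\tfrac12X\oplus\tfrac12\Tr[X],\qquad
\mN'_\epsilon=\Lambda_{-t/2}=\tfrac12\Lambda_{-t}+\tfrac12\Lambda_0 .
\end{equation}
The first is an erasure channel, with output space $\CC^d\oplus\CC$.

\begin{lemma}\label{lem:example}
$\mN$ is not degradable into $\mN'_\epsilon$.
\end{lemma}

\begin{proof}
A degrading map would restrict to a channel $\mT_1$ on $\CC^d$ with $\mT_1(X)=-tX$ for traceless $X$. The trace of $\mT_1$ as a linear map on $\op{L}(\CC^d)$ would be $1-(d^2-1)t=-\epsilon$. But this trace equals $d^2\Tr[\Phi\,(\id\otimes\mT_1)(\Phi)]\ge0$.
\end{proof}

\subsection{Side channels of dimension at most $d$}

States of dimension less than $d$ can be embedded in $\CC^d$, where they do not span $\op{L}(\CC^d)$. Hence Theorem~\ref{thm:main}(c) follows from Lemma~\ref{lem:example} and the next statement.

\begin{proposition}\label{prop:necessary}
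There is $\epsilon\in(0,1]$, depending only on $d$, such that $\mN\succeq_\mE\mN'_\epsilon$ for every side channel $\mE$ on $\CC^d$ whose states do not span $\op{L}(\CC^d)$.
\end{proposition}

\begin{proof}
Choose a Hermitian $F$ with $\|F\|=1$ and $\Tr[F\omega^y]=0$ for all $y$. Given an encoding, let $X^u=\sum_y\omega^y\otimes\rho^{u,y}$, so that $\Tr_A[(F\otimes\one)X^u]=0$.

\emph{Step 1: a formula for the gap.} Apply the duality~\eqref{eq:duality} to the two output blocks of $\mN$. We get $\pg(U|AR)=\frac12(\Tr Y+\Tr Y_0)$, where
\[
K_u:=Y-X^u\ge0,\qquad k_u:=Y_0-\Tr_QX^u\ge0 .
\]
The two operators
\begin{equation}\label{eq:constants}
\Gamma=\Tr_QK_u-k_u,\qquad\Gamma'=\Tr_A[(F\otimes\one)K_u]
\end{equation}
do not depend on $u$.

Split an optimal POVM for $\mN'_\epsilon$ into rank-one elements $M_j=d\,(A_j\otimes\one)\Phi(A_j^\dag\otimes\one)$, where the $A_j$ are $d\times d$ matrices. Write $K_j,k_j$ for the operators belonging to the message guessed on outcome $j$. The relation $\sum_jM_j=\one$ gives
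\begin{equation}\label{eq:twirl}
\sum_jA_jA_j^\dag=d\,\one,\qquad\sum_jA_j^\dag FA_j=\Tr[F]\,\one .
\end{equation}
Put $\widetilde K_j=(A_j^\dag\otimes\one)K_j(A_j\otimes\one)$ and
\[
\alpha_j=\Tr\widetilde K_j,\qquad\beta_j=\Tr[\Phi\widetilde K_j],\qquad\kappa_j=\Tr[A_j^\dag k_jA_j],
\]
so that $0\le\beta_j\le\alpha_j$ and $\kappa_j\ge0$. We have
\[
(\id\otimes\Lambda_{-t})(M_j)=\tfrac1d(A_j\otimes\one)\big[(1+t)\one-d^2t\,\Phi\big](A_j^\dag\otimes\one),\qquad
(\id\otimes\Lambda_0)(M_j)=\tfrac1dA_jA_j^\dag\otimes\one ,
\]
and each of these two families sums to $\one$. Since $d^2t=1+t+\epsilon$, it follows that
\begin{equation}\label{eq:gap}
2d\,\big[\pg(U|AR)-\pg(U|AS)\big]=\sum_j\big[(1+t)(\alpha_j-\beta_j)+\kappa_j-\epsilon\beta_j\big].
\end{equation}

Suppose, for a contradiction, that this is negative. Then $\sum_j\alpha_j>0$, and we rescale $K_u,k_u,\Gamma,\Gamma'$ by a common positive factor so that $\sum_j\alpha_j=1$. Equation~\eqref{eq:gap} gives $\sum_j(\alpha_j-\beta_j+\kappa_j)<\epsilon$. Put $\delta=\epsilon^{1/4}$. From now on, $\delta$ is small in terms of $d$, and the constants in $O(\delta)$ depend only on $d$.

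\emph{Step 2: $\Gamma$ is nearly scalar.} The Fuchs--van de Graaf inequality~\cite{fvdg} gives $\|\widetilde K_j-\alpha_j\Phi\|_1\le2\sqrt{\alpha_j(\alpha_j-\beta_j)}$. By the Cauchy--Schwarz inequality, the numbers
\[
\eta_j=\|\widetilde K_j-\alpha_j\Phi\|_1+\kappa_j
\]
satisfy $\sum_j\eta_j\le2\sqrt\epsilon+\epsilon\le3\delta^2$. Since $\Tr_Q\widetilde K_j=A_j^\dag(\Gamma+k_j)A_j$,
\begin{equation}\label{eq:marginal}
\big\|A_j^\dag\Gamma A_j-\alpha_j\one/d\big\|_1\le\eta_j .
\end{equation}
Call $j$ \emph{typical} if $\eta_j<\delta\alpha_j$. The $\alpha_j$ of the other indices sum to at most $3\delta$, so typical indices exist. For such an index, Eq.~\eqref{eq:marginal} shows that $A_j^\dag\Gamma A_j>0$. Because $A_j$ is square, $\Gamma>0$.

For every $j$, the matrices $A_j^\dag\Gamma A_j$ and $\Gamma^{1/2}A_jA_j^\dag\Gamma^{1/2}$ have the same eigenvalues. So Eq.~\eqref{eq:marginal} also holds for the latter. Summing over $j$ and using Eq.~\eqref{eq:twirl}, we find
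\[
\Gamma=\one/d^2+O(\delta).
\]
In particular $\Gamma\ge\one/(2d^2)$, and Eq.~\eqref{eq:marginal} yields
\begin{equation}\label{eq:atypical}
\sum_{j\text{ not typical}}\Tr[A_j^\dag A_j]\le2d^2\sum_{j\text{ not typical}}(\alpha_j+\eta_j)=O(\delta).
\end{equation}

\emph{Step 3: $F$ is nearly scalar.} For typical $j$, let $U_j=A_j/\sqrt{d\alpha_j}$. By Eq.~\eqref{eq:marginal}, $U_j^\dag\Gamma U_j=\one/d^2+O(\delta)$. Hence $U_j^\dag U_j=\one+O(\delta)$ and $U_j^{-1}=U_j^\dag+O(\delta)$. Also $\widetilde K_j/\alpha_j=\Phi+O(\delta)$, so
\[
K_j=\tfrac1d(U_j\otimes\one)\Phi(U_j^\dag\otimes\one)+O(\delta).
\]
Inserting this in Eq.~\eqref{eq:constants} gives
\begin{equation}\label{eq:conj}
d^2\,(\Gamma')^T=U_j^\dag FU_j+O(\delta)\qquad\text{for every typical }j.
\end{equation}
Multiply by $\alpha_j$ and sum over typical $j$. By Eqs.~\eqref{eq:atypical} and~\eqref{eq:twirl},
\[
d^2\,(\Gamma')^T=\frac1d\sum_jA_j^\dag FA_j+O(\delta)=\frac{\Tr F}d\,\one+O(\delta).
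\]
Comparison with Eq.~\eqref{eq:conj} shows that $F=d^{-1}\Tr[F]\,\one+O(\delta)$. Since $\Tr[F\omega^y]=0$, we get $\Tr F=O(\delta)$, and so $\|F\|=O(\delta)$. For small $\epsilon$ this contradicts $\|F\|=1$.
\end{proof}

\begin{remark}
The side channel entered only through the relation $\Tr_A[(F\otimes\one)X^u]=0$. The proposition therefore also covers non-surjective side channels with quantum, possibly entangled, inputs. In dimension $d+1$ the argument breaks down in Step~2, where $\Gamma$ need no longer be positive. The indefinite operator $J$ of Section~\ref{sec:three} uses this freedom.
\end{remark}

\subsection{The number of letters and messages}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
With one letter, $A$ is uncorrelated with everything else and can be ignored. In Eq.~\eqref{eq:example} we have $t\le1/(d-1)$, so $\Lambda_{-t}$ is a positive map. Thus $\mN'_\epsilon$ is obtained from $\mN$ by a positive trace-preserving map, whose dual takes POVMs to POVMs. Hence $\mN\succeq_\mE\mN'_\epsilon$, and $\mE$ is not $d$-universal by Lemma~\ref{lem:example}.

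Now let $\mE$ have $s$ letters, and suppose that $s(m-1)\le d^2-2$. Choose $\epsilon$ so that
\[
t=\frac1{d\sqrt{d^2-2}} .
\]
Then $0<\epsilon\le1$, because $d^2(d^2-2)<(d^2-1)^2\le4d^2(d^2-2)$. Consider an encoding with messages $u=1,\dots,m$. Let $F_1,\dots,F_r$ be a Hilbert--Schmidt orthonormal basis of the real span of the traceless parts of the operators $\rho^{u,y}-\rho^{m,y}$. Then $r\le s(m-1)\le d^2-2$. The trace-preserving map
\[
\mT_1(X)=\Tr[X]\,\one/d-t\sum_{i=1}^r\Tr[F_iX]\,F_i
\]
has Choi matrix $\one/d-t\sum_iF_i^T\otimes F_i$. The sum has Hilbert--Schmidt norm $\sqrt r$, and $t\sqrt r\le1/d$. So $\mT_1$ is a channel.

Consequently $\mN$ is degradable into $\mN''=\frac12\mT_1+\frac12\Lambda_0$, which agrees with $\mN'_\epsilon$ on every difference $\rho^{u,y}-\rho^{m,y}$. The operators $\sum_y\omega^y\otimes\mN''(\rho^{u,y})$ and $\sum_y\omega^y\otimes\mN'_\epsilon(\rho^{u,y})$ thus differ by a traceless operator that does not depend on $u$. They give the same guessing probability, which is therefore at most that of $\mN$. The encoding was arbitrary, so $\mN\succeq_{\mE,m}\mN'_\epsilon$, and Lemma~\ref{lem:example} completes the proof.
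\end{proof}

\section{Conclusions}\label{sec:conclusions}

The equivalence between degradability and the min-entropy ordering does not require an informationally complete side channel. For each output dimension $d$, one use of a suitable binary-input side channel is enough. Completeness is forced only when the auxiliary system has the least possible dimension $d$.

Two questions remain open. The first is the least dimension in which two states suffice, which we have only located between $d+1$ and $2(d+1)^3$. In particular, we have not shown that three states are necessary in dimension $d+1$. The second is the exact number of messages needed with two states, which lies between $(d^2+1)/2$ and $4(d+1)^2+2$.

\appendix

\section{Three side states: approximate version}\label{sec:approx}

For a noiseless side channel, Jen\v{c}ov\'a~\cite{jencova16} related approximate degradability to guessing probabilities, with linear dependence on the error. The three-state criterion is also stable, although the bound we obtain is weaker.

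\begin{proposition}
Let $\mE$ be the three-letter side channel of Section~\ref{sec:three}. There is a constant $c_\mE$ with the following property. Let $d_S\le d$ and $0<\zeta\le1$, and suppose that
\[
\pg(U|AR)_\sigma\ge\pg(U|AS)_\tau-\zeta
\]
for every encoding with at most $(d+1)^2$ messages. Then some channel $\mT$ satisfies
\[
\|\mT(\mN(\rho))-\mN'(\rho)\|_1\le c_\mE\,\zeta^{1/3}\qquad\text{for all states }\rho .
\]
\end{proposition}

\begin{proof}
We keep the notation of the proof of Proposition~\ref{prop:three}. All constants depend only on the objects constructed there and on $\mE$.

The minimax argument of Lemma~\ref{lem:minimax} now gives $\Delta^{u,y}\le\zeta\one$. Since $\sum_u\Delta^{u,y}=0$, we have $\|\Delta^{u,y}\|\le m\zeta$. So some $G$-measurement $\{H^u\}$ satisfies Eq.~\eqref{eq:sim} up to $O(\zeta\|W\|)$. Put
\[
\Xi=\sum_u\Tr_A[(K_u\otimes\one)H^u]\ge0 .
\]
The computation in Lemma~\ref{lem:rigid} gives, for every state $\rho$,
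\begin{equation}\label{eq:leak}
\Tr[\Xi\,\mN(\rho)]=\sum_u\Tr\big[K_uH^u[\rho]\big]=O(\zeta).
\end{equation}
Since $0\le H^u[\rho]\le G$, each $H^u[\rho]$ is within $O(\sqrt\zeta)$ of its compression to $\ker K_u$. Comparing traces, we find $H^u[\rho]=\bar H^u[\rho]+O(\sqrt\zeta)$ for $u\ge1$, and then for $u=0$ by Eq.~\eqref{eq:sum}. Let $V'$ be a left inverse of $V$. The completely positive map
\[
\mT_0(X)=\big(V'\,\Tr_R[H^0(\one\otimes X)]\,V'^\dag\big)^T
\]
therefore satisfies $\mT_0(\mN(\rho))=\mN'(\rho)+O(\sqrt\zeta)$.

It remains to normalize $\mT_0$. With $J'=V'^\dag V'$, we have $\mT_0^*(\one)=\Tr_A[(J'\otimes\one)H^0]\le\Tr[J'G]\,\one$, so $\mT_0$ has trace-norm bound $O(1)$. Also, since $\Tr[JG]=1$,
\[
\mT_0^*(\one)-\one=\sum_u\Tr_A[(J_u\otimes\one)H^u],\qquad\text{where }J_0=J'-J\text{ and }J_u=-J\text{ for }u\ge1 .
\]
Each form $J_u$ vanishes on $\ker K_u$. By the Cauchy--Schwarz inequality, there is a constant $b$ with $J_u\le\eta\one+(b/\eta)K_u$ for all $0<\eta\le1$. Hence
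\[
\mT_0^*(\one)\le(1+\eta\Tr G)\one+(b/\eta)\,\Xi=:B^{-2},\qquad 0<B\le\one,
\]
and the map $X\mapsto\mT_0(BXB)$ does not increase the trace of positive operators.

For $x,x'\ge0$ we have $1-(1+x+x')^{-1/2}\le x+\sqrt{x'}$. With $\nu=\mN(\rho)$, Eq.~\eqref{eq:leak} then gives
\[
\|B\nu B-\nu\|_1\le2\,\|(\one-B)\nu^{1/2}\|_2=O\big(\eta+\sqrt{\zeta/\eta}\big).
\]
Taking $\eta=\zeta^{1/3}$, we obtain $\mT_0(B\,\mN(\rho)B)=\mN'(\rho)+O(\zeta^{1/3})$. In particular, the missing trace is $O(\zeta^{1/3})$. The channel
\[
\mT(X)=\mT_0(BXB)+\big(\Tr X-\Tr\mT_0(BXB)\big)\,\one/d
\]
has the required property.
\end{proof}

\end{document}
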